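# The best representative function in the closedness conditions for maximal monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reflexive Banach spaces, the closedness conditions that guarantee the maximal monotonicity of $A^*\circ T\circ A$ involve a representative function of $T$, which has to be chosen first. We study how they depend on this choice. We construct a best representative function, whose condition is implied by that of every other one and can be expressed through the Fitzpatrick function alone. For sums this yields a sufficient condition satisfied by operators on $\mathbb R^3$ that violate the known closedness condition for every pair of representative functions. In finite dimensions, when $T$ is strongly monotone and its domain meets the image of $A$ in more than one point, every choice works if and only if the relative interior condition holds. We also characterize the maximal monotone operators $S$ on a finite-dimensional space for which $A^*\circ T\circ A=S$ always forces some choice to work.

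**Keywords.** Maximal monotone operator, Fitzpatrick function, representative function, constraint qualification

## 1 Introduction

Let $A:X\to Y$ be a linear continuous mapping between reflexive Banach spaces and let $T$ be maximal monotone on $Y$. The classical hypotheses under which $T_A=A^*\circ T\circ A$, and in particular a sum, is maximal monotone are of interior-point type (cf. [14], [15]). Boţ, Grad and Wanka ([7], [8]) replaced them by a weaker condition $(CQ)$, which asks a set built from the Fitzpatrick function of $T$ to be closed regarding a subspace. Boţ, Csetnek and Wanka ([5]) showed that any representative function $h$ of $T$ can be used instead, and we denote their condition by $(CQ_h)$. Conditions of this form were later applied to enlargements ([4]), surjectivity ([6]) and parallel sums ([9]). We stay in reflexive spaces, outside which even Rockafellar's condition does not suffice ([3], [16]).

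Two such conditions appear already in [7]. Its third section uses $(CQ)$, while its fourth uses, for $T=\partial f$, a condition $(\overline{CQ})$ on the epigraph of $f^*$. Both make $T_A$ maximal, but they are not compared there. This leads to a question that we have not found in the literature. *Does the choice of the representative function matter, and is there a best one?*

The answer to both parts is yes. For every $T$ and $A$ we construct a representative function $h_A$ such that any $(CQ_h)$ implies $(CQ_{h_A})$. The resulting condition is obtained from the dual form of $(CQ)$ by removing one conjugation. Neither the smallest nor the largest representative function is best in general, and the dependence on $A$ cannot be avoided. For sums, $h_A$ may couple the two operators, which gives a condition strictly weaker than those of [5] for all pairs of representative functions taken together. The two conditions of [7] turn out to be incomparable.

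We then examine the two extreme situations. In finite dimensions, all choices work only under the relative interior condition or in an explicit degenerate case. On the other hand, every maximal monotone operator on a separable reflexive space that has more than one representative function is some $T_A$ for which no choice works. In finite dimensions we find exactly which operators arise in this way.

Section 2 fixes the notation and recalls the results we need. Section 3 treats the best representative function, sums and subdifferentials, and Section 4 the two extreme situations. A short summary ends the paper.

## 2 Preliminaries

All spaces are real reflexive Banach spaces. For $z=(x,x^*)$ and $w=(v,v^*)$ in $X\times X^*$ we write
$$c(z)=\langle x^*,x\rangle,\qquad [z,w]=\langle x^*,v\rangle+\langle v^*,x\rangle,$$
so that $c(z-w)=c(z)+c(w)-[z,w]$. For $g:X\times X^*\to\overline{\mathbb R}$ let
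$$g^\circ(z)=g^*(x^*,x)=\sup_w\{[z,w]-g(w)\}.$$
The indicator function of a set $C$ is $\delta_C$. A monotone operator $S$ has domain $D(S)$ and graph $G(S)$. When the graph is nonempty, its *Fitzpatrick function* is $\varphi_S=(c+\delta_{G(S)})^\circ$, and $\sigma_S=\varphi_S^\circ$ is the closed convex hull of $c+\delta_{G(S)}$.

For $S$ maximal monotone, $\mathcal H(S)$ denotes the set of its *representative functions*. These are the convex lower-semicontinuous functions $h\ge c$ that equal $c$ on $G(S)$.

**Proposition 1.** ([10], [11]) *Let $S$ be maximal monotone. A convex lower-semicontinuous function $h$ belongs to $\mathcal H(S)$ if and only if $\varphi_S\le h\le\sigma_S$. In this case $h^\circ\in\mathcal H(S)$, $h^{\circ\circ}=h$ and $G(S)=\{h=c\}$.*

**Proposition 2.** ([12]) *For every proper convex function $H\ge c$ on $X\times X^*$ there is a maximal monotone operator $M$ on $X$ with $\varphi_M\le H$.*

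Indeed, by Zorn's lemma $H$ majorizes a minimal convex function above $c$. According to [12], such a function is the Fitzpatrick function of a maximal monotone operator.

From now on $T$ is maximal monotone on $Y$ and $A:X\to Y$ is linear and continuous. We assume $D(T)\cap\operatorname{Im}(A)\ne\emptyset$, without which $T_A$ cannot be maximal.

**Definition 1.** A *lift* of $z=(x,x^*)\in X\times X^*$ is a point $p=(Ax,y^*)\in Y\times Y^*$ with $A^*y^*=x^*$. For $h\in\mathcal H(T)$ put
$$P_h(z)=\inf\{h(p):p\text{ is a lift of }z\},\qquad P=P_{\varphi_T}.$$

If $p$ and $q$ are lifts of $z$ and $w$, then $c(p)=c(z)$ and $[p,q]=[z,w]$. Moreover, $G(T_A)$ consists of the points having a lift in $G(T)$. Hence $P_h$ is proper and convex, $P_h\ge c$, and Young's inequality gives
$$P_h^\circ(z)\le h^\circ(p)\quad\text{for every lift $p$ of $z$.}\tag{1}$$
We also have $\varphi_{T_A}\le P\le P_h\le c+\delta_{G(T_A)}$, and therefore
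$$\varphi_{T_A}\le P_h^\circ\le P^\circ\le\sigma_{T_A}.\tag{2}$$

A set $C$ is *closed regarding* a subspace $L$ if $C\cap L=\operatorname{cl}(C)\cap L$. For $h\in\mathcal H(T)$ the condition of [5] is

$(CQ_h)\quad\{(A^*y^*,y,r):h^*(y^*,y)\le r\}$ is closed regarding $X^*\times\operatorname{Im}(A)\times\mathbb R$.

The condition $(CQ)$ of [7] is $(CQ_{\varphi_T})$. Let $B=A\times\operatorname{id}_{Y^*}$. Since $(h\circ B)^*(x^*,Ax)=P_h^\circ(x,x^*)$, Proposition 1 of [7], applied to $h$ and $B$, reads as follows.

**Lemma 1.** ([7]) *$(CQ_h)$ holds if and only if every $z$ with $P_h^\circ(z)<+\infty$ has a lift $p$ with $h^\circ(p)\le P_h^\circ(z)$.*

In examples on a product $X\times U$, with $U$ a Hilbert space, the point $((x,t),(x^*,\tau))$ is written $(z;t,\tau)$, where $z=(x,x^*)$.

## 3 The weakest closedness condition

### 3.1 The best representative function

Define
$$h_A=\big(\min\{\sigma_T,\ \varphi_T+\delta_{\operatorname{Im}(A)\times Y^*}\}\big)^{\circ\circ}.$$
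This is the largest representative function that agrees with $\varphi_T$ on $\operatorname{Im}(A)\times Y^*$. Consider also the condition

$(CQ_0)\quad$ every $z$ with $P^\circ(z)<+\infty$ has a lift $p$ with $\varphi_T(p)\le P^\circ(z)$.

By Lemma 1, $(CQ)$ is the same statement with $\varphi_T^\circ(p)$ in place of $\varphi_T(p)$.

**Theorem 1.** *One has $h_A\in\mathcal H(T)$, and the following statements are equivalent.*

*(a) $(CQ_h)$ holds for some $h\in\mathcal H(T)$.*

*(b) $(CQ_0)$ holds.*

*(c) $(CQ_{h_A})$ holds.*

**Proof.** The minimum defining $h_A$ lies between $\varphi_T$ and $\sigma_T$, and it equals $\varphi_T$ on $\operatorname{Im}(A)\times Y^*$. The same is then true of $h_A$. Thus $h_A\in\mathcal H(T)$ and $P_{h_A}=P$. Conjugation turns the minimum into a maximum, so for every lift $p$ of $z$,
$$h_A^\circ(p)=\max\{\varphi_T(p),P^\circ(z)\}.$$
By Lemma 1, $(b)$ and $(c)$ are equivalent. Clearly $(c)$ implies $(a)$.

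Assume $(a)$ and let $P^\circ(z)<+\infty$. By (2), $P_h^\circ(z)$ is finite, so Lemma 1 provides a lift $p$ with $h^\circ(p)\le P_h^\circ(z)$. As $h^\circ\in\mathcal H(T)$, we get
$$\varphi_T(p)\le h^\circ(p)\le P_h^\circ(z)\le P^\circ(z),$$
which is $(b)$. □

The next statement follows from Theorem 1 and [5], but it also has a short direct proof.

**Theorem 2.** *Under $(CQ_0)$ the operator $T_A$ is maximal monotone.*

**Proof.** Proposition 2 gives a maximal monotone $M$ with $\varphi_M\le P$. For $z\in G(M)$ we have $P^\circ(z)\le\sigma_M(z)=c(z)$. By $(CQ_0)$, $z$ has a lift $p$ with $\varphi_T(p)\le c(p)$, that is, $p\in G(T)$. Hence $G(M)\subseteq G(T_A)$. Since $T_A$ is monotone, $T_A=M$. □

*Remark 1.* This proof uses $(CQ_0)$ only where $P^\circ\le c$. Restricted to those points the condition is also necessary, by (2), but it is then a restatement of maximality (pointwise conditions are studied in [6]). The word "weakest" refers throughout to the family $(CQ_h)$.

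*Example 1.* Let $U=L^2(0,\infty)$, $Y=\mathbb R\times U$, $Ax=(x,0)$ and $a\ge 1/2$. Define
$$T(x,u)=(ax+u(0),-u'),\qquad x\in\mathbb R,\ u\in H^1(0,\infty).$$
On $G(T)$ we have $c=(a-\frac12)x^2+\frac12(x+u(0))^2\ge0$. The equation $u-u'=f$ has the solution $u(s)=\int_s^\infty e^{s-r}f(r)\,dr$ for every $f\in U$, so $\operatorname{id}+T$ is surjective. Thus $T$ is maximal monotone, and so is $T_A=a\operatorname{id}_{\mathbb R}$.

Varying $u$ with $u(0)=0$ shows that $\varphi_T(z;0,\tau)=+\infty$ for $\tau\ne0$. The substitution $v^*=av+u(0)$ gives $\varphi_T(z;0,0)=k^\circ(z)$, where $k$ is the convex quadratic function
$$k(v,v^*)=vv^*+\tfrac12(v^*-av)^2.$$
So $P=k^\circ$ and $P^\circ=k$. With $d=x^*-ax$ we obtain
$$P^\circ(z)=c(z)+\frac{d^2}{2},\qquad P(z)=c(z)+\sup_{b\in\mathbb R}\Big\{\frac{(d-b)^2}{4a}-\frac{b^2}2\Big\}=c(z)+\frac{d^2}{4a-2}.$$
For $a=1/2$ the last fraction means $0$ if $d=0$ and $+\infty$ otherwise. Therefore *some representative function works if and only if $a\ge1$.*

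The two extreme representative functions never work. Since $\sigma_T=c+\delta_{G(T)}$ is infinite at all lifts of $z$ when $d\neq0$, while $P^\circ$ is finite, $(CQ)$ fails. Since $P_{\sigma_T}^\circ(z)=c(z)+d^2/(4a)<P(z)$ for $d\ne0$, $(CQ_{\sigma_T})$ fails too.

The next two examples use $S=\frac12\operatorname{id}_{\mathbb R}$, for which $\varphi_S(z)=\frac12(x^*+x/2)^2$, and a maximal monotone operator $T_1$ on $\mathbb R\times U$ satisfying
$$\min_{\tau\in U}\varphi_{T_1}(z;0,\tau)=\sigma_S(z)=\begin{cases}x^2/2,&\text{if }x^*=x/2,\\+\infty,&\text{otherwise.}\end{cases}\tag{3}$$
Example 1 with $a=1/2$ provides a linear one. Theorem 5 below provides one with $U=\mathbb R^2$.

*Example 2.* The best function cannot be chosen independently of $A$. Take $T=T_1\times S$ and $A_\pm x=((x,0),\pm x)$. The lifts of $z$ at which $\varphi_T$ is finite have the form
$$\big(((x,x/2);0,\tau),\ \pm(x,x^*-x/2)\big).\tag{4}$$
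For both mappings, $P(z)=\frac12x^2+\frac12(x^*)^2=P^\circ(z)$ and the infimum is attained. So $(CQ_0)$ holds for both.

Suppose that one $h$ satisfies $(CQ_h)$ for both, and let $z=(1,-1)$. For $A_+$, Lemma 1 and (2) give a lift $p$ of $z$ with $h^\circ(p)\le1$. For $A_-$ they give $P\le P_h^\circ\le P^\circ=P$. The convex function $P_h$ on $\mathbb R^2$ therefore has the finite closure $P$, so it equals $P$. Hence $z$ has a lift $q$ for $A_-$ with $h(q)<2$. By (4), $[p,q]=4>h^\circ(p)+h(q)$, which contradicts Young's inequality.

### 3.2 The sum of two maximal monotone operators

Let $T_1,T_2$ be maximal monotone on $X$ with $D(T_1)\cap D(T_2)\ne\emptyset$. Take $T=T_1\times T_2$ and $Ax=(x,x)$, so that $T_A=T_1+T_2$. Then $P$ is the function
$$\rho(x,x^*)=\inf\{\varphi_{T_1}(x,x_1^*)+\varphi_{T_2}(x,x_2^*):x_1^*+x_2^*=x^*\}$$
used in [15], and $(CQ_0)$ becomes

$(CQ_0^s)\quad$ whenever $\rho^*(x^*,x)<+\infty$, there is a decomposition $x^*=x_1^*+x_2^*$ with
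$$\varphi_{T_1}(x,x_1^*)+\varphi_{T_2}(x,x_2^*)\le\rho^*(x^*,x).$$

The condition of [5] for a pair $h_i\in\mathcal H(T_i)$, $i=1,2$, is $(CQ_h)$ for the separable function $h=h_1\oplus h_2$. We denote it by $(CQ^s_{h_1,h_2})$.

**Theorem 3.** *$(CQ_0^s)$ implies that $T_1+T_2$ is maximal monotone, and it is implied by $(CQ^s_{h_1,h_2})$ for any pair $h_1,h_2$. There are linear relations on a Hilbert space, and also operators on $\mathbb R^3$, that satisfy $(CQ_0^s)$ and violate $(CQ^s_{h_1,h_2})$ for every pair.*

**Proof.** The first assertion follows from Theorems 1 and 2.

For the second, take $T_1$ as in (3). Define $T_2(x,0)=\{x/2\}\times U$ and $T_2(x,t)=\emptyset$ for $t\ne0$. This operator is maximal monotone, with $\varphi_{T_2}(z;t,\tau)=\varphi_S(z)+\delta_{\{0\}}(t)$. Therefore
$$\rho(z;t,\tau)=\tfrac12x^2+\tfrac12(x^*)^2+\delta_{\{0\}}(t)=\rho^\circ(z;t,\tau),$$
with the infimum attained. So $(CQ_0^s)$ holds.

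Suppose that $h=h_1\oplus h_2$ satisfies $(CQ_h)$. As $h_2$ is infinite for $t\neq0$, the number
$$\gamma(s)=h_2^\circ((0,s);0,\tau)=\sup_{v,v^*,\tau'}\{sv-h_2((v,v^*);0,\tau')\}$$
does not depend on $\tau$. Since $h_2^\circ\in\mathcal H(T_2)$, the function $\gamma$ is convex, nonnegative and vanishes only at $0$.

Let $e=((0,1);0,0)$. By (3), $h_1((v,v^*);0,\tau)\ge v^2/2$. Writing $v=\eta v+(1-\eta)v$, we get for $\eta\in[0,1]$
$$P_h^\circ(e)\le\sup_v\{\eta v-v^2/2\}+\gamma(1-\eta)=\eta^2/2+\gamma(1-\eta).$$
The choice $\eta=1$ shows that $P_h^\circ(e)$ is finite. Lemma 1 now gives $s$ and $\tau$ with
$$h_1^\circ((0,1-s);0,\tau)+\gamma(s)\le P_h^\circ(e).$$
Because $h_1^\circ\ge\varphi_{T_1}$, (3) forces $s=1$ and shows that the first term is nonnegative. Thus $\gamma(1)$ is finite, and
$$\gamma(1)\le\eta^2/2+\gamma(1-\eta)\le\eta^2/2+(1-\eta)\gamma(1)\qquad\forall\eta\in(0,1).$$
Letting $\eta\downarrow0$ in $\gamma(1)\le\eta/2$ gives $\gamma(1)=0$, a contradiction. □

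*Remark 2.* The preprint version of [7] also quotes a condition $(CQ_{JW})$, which requires closedness separately for each fixed $x$, and states that it is equivalent to $(CQ)$ for sums. As formulated there, it does not imply maximality. Let $T_1$ be an unbounded skew-adjoint operator on a Hilbert space and $T_2=-T_1$. Then $\sigma_{T_i}=\delta_{G(T_i)}$, so each set in $(CQ_{JW})$ is empty or equal to $\{0\}\times[0,+\infty)$. However, the sum is not maximal (cf. [2] for such sums).

### 3.3 The two conditions for subdifferentials

Let $T=\partial f$, with $f$ proper, convex and lower-semicontinuous. The function $h=f\oplus f^*$ belongs to $\mathcal H(T)$ and satisfies
$$h^\circ=h,\qquad P_h^\circ(x,x^*)=f(Ax)+(f\circ A)^*(x^*).$$
So $(CQ_h)$ says that $(f\circ A)^*(x^*)=\min\{f^*(y^*):A^*y^*=x^*\}$ whenever the left-hand side is finite. By Corollary 1 of [7], this is equivalent to

$(\overline{CQ})\quad A^*\times\operatorname{id}_{\mathbb R}(\operatorname{epi}(f^*))$ is closed.

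Thus both $(CQ)$ and $(\overline{CQ})$ imply $(CQ_0)$. Neither implies the other.

*Example 3.* Let $Ax=(x,0)\in\mathbb R^2$ and define $f$ by
$$f^*(x^*,\tau)=|x^*|\ \text{ if }\tau\le-(x^*)^2,\qquad f^*(x^*,\tau)=+\infty\ \text{ otherwise.}$$
Then $f\circ A=\delta_{[-1,1]}$ and $(\overline{CQ})$ holds, so $T_A=\partial\delta_{[-1,1]}$. The combinations $(1-\frac1n)(-1,0)+\frac1n(1,n)$ of points of $G(T_A)$ show that $\sigma_{T_A}(-1,1)\le1$. By (2), $P^\circ(-1,1)\le1$.

On $G(T)$ one has $t\ge0$, $\tau\le-(x^*)^2$, $x\in\partial|\cdot|(x^*)+2tx^*$ and $c=|x^*|+t(x^*)^2$. For $b>0$ consider the affine function
$$\ell_b=(1+b)x^*-x-1+\tfrac{b^2}{8}\tau-t.$$
At points of $G(T)$ with $x^*>0$ we have $x\ge1$, so $\ell_b\le x^*-\frac18(bx^*-4)^2\le c$. At those with $x^*\le0$ we have $\ell_b\le2t|x^*|-t\le c$. Hence $\ell_b\le\sigma_T$. For every $\tau$ it follows that
$$\sigma_T((-1,1);0,\tau)\ge\sup_{b>0}\{1+b+b^2\tau/8\}>1,$$
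so $(CQ)$ fails.

*Example 4.* On $X=Y=\ell^2$ take $f(y)=\frac12\sum n^2y_n^2$ and $Ax=(x_n/n^2)$. Then $Ty=(n^2y_n)$, $D(T)=\operatorname{Im}(A)$ and $\sigma_T=c+\delta_{G(T)}$. The set in $(CQ)$ is
$$\{(y,y,r):y\in\operatorname{Im}(A),\ 2f(y)\le r\}.$$
It is closed regarding $\ell^2\times\operatorname{Im}(A)\times\mathbb R$, because $f$ is lower-semicontinuous. On the other hand, $(f\circ A)^*(x^*)=\frac12\sum n^2(x_n^*)^2$ is finite at $(1/n^2)\notin\operatorname{Im}(A^*)$. So $(\overline{CQ})$ fails.

For a product of two pairs $(T,A)$, a separable function satisfies the condition of Lemma 1 exactly when both of its summands do. The product of Examples 3 and 4 is therefore a subdifferential satisfying $(CQ_0)$ and violating both conditions of [7].

## 4 When every choice works and when none does

### 4.1 Closedness for all representative functions

**Theorem 4.** *Assume that some $u^*\in\ker(A^*)$ is nonpositive, and not identically zero, on $D(T)$. Then $(CQ_h)$ holds for all $h\in\mathcal H(T)$ if and only if $(CQ)$ holds and $P_{\varphi_T}=P_{\sigma_T}$.*

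**Proof.** Suppose that $(CQ)$ holds and $P=P_{\sigma_T}$. Then $P_h=P$ for all $h$. Since $h^\circ\le\sigma_T$, the lifts given by Lemma 1 for $(CQ)$ serve for every $(CQ_h)$.

Conversely, let all $(CQ_h)$ hold, and suppose that $m=P(z)<P_{\sigma_T}(z)$ for some $z$. We construct $k\in\mathcal H(T)$ whose infimum over the lifts of $z$ is finite and not attained.

By $(CQ)$ and (1), $P^\circ(z)=P_{\sigma_T}(z)>m$. So there are a point $w$ and a lift $q$ of $w$ with $[z,w]-\varphi_T(q)=m+d$, where $d>0$. The affine function $\ell_1=[\cdot,q]-\varphi_T(q)$ minorizes $\sigma_T$ and equals $m+d$ on all lifts of $z$.

Choose $q_0=(y_0,y_0^*)\in G(T)$ with $\langle u^*,y_0\rangle<0$, and put $\ell_0=[\cdot,q_0]-c(q_0)\le\varphi_T$. Define
$$k=\sup_{0\le\lambda\le1/2}\big\{(1-\lambda-\lambda^2)\varphi_T+\lambda\ell_1+\lambda^2\ell_0\big\}.$$
This function is convex and lower-semicontinuous, and $\varphi_T\le k\le\sigma_T$. Hence $k\in\mathcal H(T)$. For every lift $p$ of $z$,
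$$k(p)\ge m+\sup_{0\le\lambda\le1/2}\{\lambda d-\lambda^2(m-\ell_0(p))\}>m.\tag{5}$$

By $(CQ_{\sigma_T})$ and (1), there is a lift $p_0$ of $z$ with $\varphi_T(p_0)=m$. For $r\ge0$ the point $p_r=p_0+r(0,u^*)$ is again a lift of $z$. As $u^*\le0$ on $D(T)$, we have $\varphi_T(p_r)\le m$, hence $\varphi_T(p_r)=m$. So the first inequality in (5) is an equality at $p_r$. Since $\ell_0(p_r)\to-\infty$, for large $r$ we get
$$k(p_r)\le m+\frac{d^2}{4(m-\ell_0(p_r))}\longrightarrow m.$$
By (1), $P_{k^\circ}^\circ(z)\le m$. In view of (5) and Lemma 1, $(CQ_{k^\circ})$ fails, a contradiction. □

Recall that $T$ is *strongly monotone* if, for some $\mu>0$, one has $\langle y^*-v^*,y-v\rangle\ge\mu\|y-v\|^2$ for all $(y,y^*),(v,v^*)\in G(T)$.

**Corollary 1.** *Let $X$ and $Y$ be finite-dimensional. Then $(CQ_h)$ holds for all $h\in\mathcal H(T)$ if and only if at least one of the following holds.*

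*(i) $\operatorname{ri}(\operatorname{conv}D(T))\cap\operatorname{Im}(A)\ne\emptyset$.*

*(ii) $(CQ)$ holds and $P_{\varphi_T}=P_{\sigma_T}$.*

*If $T$ is strongly monotone and $D(T)\cap\operatorname{Im}(A)$ has more than one point, then (ii) is impossible.*

**Proof.** The sufficiency of $(i)$ is known ([5]), and we recall the argument. If $u^*$ equals a constant $\beta$ on $D(T)$, maximality makes $G(T)$ invariant under $\{0\}\times\mathbb Ru^*$. Then $\varphi_T(y,\cdot)\equiv+\infty$ unless $\langle u^*,y\rangle=\beta$. Thus the projection of $\operatorname{dom}(h)$ onto $Y$ lies between $\operatorname{conv}D(T)$ and $\operatorname{aff}D(T)$. Under $(i)$, $\operatorname{Im}(B)$ therefore meets $\operatorname{ri}(\operatorname{dom}(h))$, and Theorem 16.3 of [13] gives the attainment required in Lemma 1.

If $(i)$ fails, Theorem 20.2 of [13] gives a hyperplane that separates $\operatorname{Im}(A)$ from $\operatorname{conv}D(T)$ and does not contain the latter set. As the two sets meet, its normal is a functional $u^*$ as in Theorem 4. This proves the equivalence.

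Now let $T$ be strongly monotone and assume $(ii)$. Take $x\in D(T_A)$, $y=Ax$, $y_1^*\in T(y)$ and $x^*\in\operatorname{Im}(A^*)$. For every $y^*$,
$$\varphi_T(y,y^*)-\langle y^*,y\rangle\le\sup_v\{\|y^*-y_1^*\|\,\|v-y\|-\mu\|v-y\|^2\}<+\infty.$$
So $P(x,x^*)$ is finite, and $(ii)$ yields a lift $p=(y,y^*)$ of $(x,x^*)$ with $\sigma_T(p)=\varphi_T(p)<+\infty$.

For $q=(v,v^*)\in G(T)$, the convex continuous function
$$(u,u^*)\mapsto[(u,u^*),q]-c(q)+\mu\|u-v\|^2$$
minorizes $c$ on $G(T)$, hence it minorizes $\sigma_T$. Consequently, a maximizing sequence $(v_n,v_n^*)\in G(T)$ in the definition of $\varphi_T(p)$ satisfies $v_n\to y$. By monotonicity,
$$\varphi_T(p)-c(p)=\lim_n\langle y^*-v_n^*,v_n-y\rangle\le\lim_n\langle y^*-y_1^*,v_n-y\rangle=0.$$
So $p\in G(T)$. This shows that $T_A(x)=\operatorname{Im}(A^*)$ for all $x\in D(T_A)$. The monotonicity of $T_A$ then forces $A$ to be constant on $D(T_A)$, so $D(T)\cap\operatorname{Im}(A)$ is a single point. □

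*Remark 3.* In Example 1 of [7], which separates $(CQ)$ from the interior-point conditions, one has $\varphi_T=\sigma_T$. That example belongs to case $(ii)$. Operators with a unique representative function are studied in [1].

### 4.2 Maximal precompositions for which no choice works

In this subsection $Ax=(x,0)$, except in Theorem 6$(i)$. The first lemma makes an arbitrary sequence monotone by adding two dimensions. It uses a parabola, as does the familiar example of a closed convex function that is discontinuous at a boundary point ([13], Section 10).

**Lemma 2.** *Let $(z_n)\subseteq X\times X^*$ and $\alpha_n,\beta_n>0$. There are $t_n,\tau_n\in\mathbb R^2$ with $\|t_n\|\le\beta_n$ and $\langle\tau_n,t_n\rangle=\alpha_n$ such that the points $p_n=(z_n;t_n,\tau_n)$ form a monotone set.*

**Proof.** For $\varepsilon_n>0$ put $t_n=(\varepsilon_n,\varepsilon_n^2)$ and $\tau_n=\alpha_n\varepsilon_n^{-2}(2\varepsilon_n,-1)$. Then $\langle\tau_n,t_n\rangle=\alpha_n$ and
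$$c(p_n-p_m)=c(z_n-z_m)+\alpha_n(1-\varepsilon_m/\varepsilon_n)^2+\alpha_m(1-\varepsilon_n/\varepsilon_m)^2.$$
Choose $\varepsilon_n$ inductively, so small that $\|t_n\|\le\beta_n$ and this expression is nonnegative for all $m<n$. □

The next theorem shows that maximality of $T_A$ puts no restriction on $P$ within $\mathcal H(T_A)$.

**Theorem 5.** *Let $S$ be maximal monotone on a separable reflexive space $X$, and let $g\in\mathcal H(S)$. There is a maximal monotone operator $T$ on $X\times\mathbb R^2$ with $T_A=S$ and*
$$\min_{\tau\in\mathbb R^2}\varphi_T(z;0,\tau)=g(z)\qquad\forall z\in X\times X^*.$$
*For this $T$, some $(CQ_h)$ holds if and only if $g\le g^\circ$.*

**Proof.** Take a sequence $(z_n,r_n)_{n\ge1}$ that is dense in $\{(z,r):g^\circ(z)<r\}$ and repeats each of its terms infinitely often. Apply Lemma 2 with $\alpha_n=r_n-c(z_n)>0$ and $\beta_n=1/n$. This gives points $p_n$ with $c(p_n)=r_n$.

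Let $E$ be the convex hull of the points $(p_n,r_n)$ and of the convex set $\{((z;0,0),r):g(z)\le r\}$. Each element of $E$ is a convex combination $\sum_{i=0}^N\lambda_i(p_i,r_i)$, where $(p_0,r_0)$ is taken from the latter set. We have
$$[p_i,p_j]\le r_i+r_j\qquad\forall i,j\ge0.$$
For $i,j\ge1$ this is monotonicity. For $i=0<j$ it is Young's inequality for $g$, and for $i=j=0$ it follows from $g\ge c$. Hence
$$c\Big(\sum_i\lambda_ip_i\Big)=\frac12\sum_{i,j}\lambda_i\lambda_j[p_i,p_j]\le\sum_i\lambda_ir_i.$$
So $H(p)=\inf\{r:(p,r)\in E\}$ is a proper convex function above $c$. Proposition 2 gives a maximal monotone $T$ with $\varphi_T\le H$.

It follows that $\varphi_T(z;0,0)\le g(z)$ for all $z$, and that $G(T)$ contains every $p_n$ and every $(z;0,0)$ with $z\in G(S)$. Thus $T_A$ extends $S$, so $T_A=S$. Moreover,
$$\varphi_T(z;0,\tau)\ge[z,z_n]+\langle\tau,t_n\rangle-r_n\qquad\forall n.$$
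Since $t_n\to0$ and every pair $(z_n,r_n)$ recurs, we get
$$\varphi_T(z;0,\tau)\ge\sup_n\{[z,z_n]-r_n\}=g^{\circ\circ}(z)=g(z).$$
The last assertion follows from Theorem 1. □

The choice $g=\sigma_S$ gives the operator required in (3), and also the following statement.

**Corollary 2.** *Let $S$ be maximal monotone on a separable reflexive space $X$, with more than one representative function. Then $S=T_A$ for a maximal monotone $T$ on $X\times\mathbb R^2$ that violates $(CQ_h)$ for every $h\in\mathcal H(T)$.*

In finite dimensions we can decide for every $S$ whether such a $T$ exists. Put
$$C_S=\operatorname{conv}\{(w,r):w\in G(S),\ c(w)\le r\},$$
with no closure taken. One always has $C_S\subseteq\operatorname{epi}(\varphi_S)$.

**Theorem 6.** *Let $S$ be maximal monotone on $X$.*

*(i) If $C_S=\operatorname{epi}(\varphi_S)$, then every pair $(T,A)$ with $T_A=S$ satisfies $(CQ_h)$ for all $h\in\mathcal H(T)$.*

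*(ii) If $X$ is finite-dimensional and $C_S\ne\operatorname{epi}(\varphi_S)$, then $S=T_A$ for a maximal monotone $T$ on $X\times\mathbb R^3$ that violates $(CQ_h)$ for every $h\in\mathcal H(T)$.*

**Proof.** $(i)$ Let $P_h^\circ(z)<+\infty$. By (2), $(z,P_h^\circ(z))\in C_S$. So $z$ is a convex combination $\sum\lambda_iw_i$ of points of $G(S)$ with $\sum\lambda_ic(w_i)\le P_h^\circ(z)$. Choose lifts $p_i\in G(T)$ of the $w_i$. Then $p=\sum\lambda_ip_i$ is a lift of $z$, and $h^\circ(p)\le\sum\lambda_ic(w_i)\le P_h^\circ(z)$. Lemma 1 applies.

$(ii)$ Fix $(z_0,r_0)\in\operatorname{epi}(\varphi_S)\setminus C_S$ and put
$$L=\operatorname{cl}\operatorname{conv}\{(w,s,r):w\in G(S),\ \|w\|^4\le s,\ c(w)\le r\}.$$

We claim that $(z_0,n,r_0)\notin L$ for all $n\ge1$. Otherwise, by Carathéodory's theorem, this point is a limit of convex combinations $\sum_{i=1}^N\lambda_i^k(w_i^k,s_i^k,r_i^k)$ of the generating points, with $N$ fixed. Passing to a subsequence, we may assume that $\lambda_i^k\to\lambda_i$ and that, for each $i$, either $w_i^k\to w_i\in G(S)$ or $\|w_i^k\|\to\infty$. In the second case $\lambda_i^k\|w_i^k\|^4$ is bounded, so $\lambda_i^k(1+\|w_i^k\|^2)\to0$. Summing over the other indices gives $z_0=\sum\lambda_iw_i$ and $\sum\lambda_ic(w_i)\le r_0$. This means $(z_0,r_0)\in C_S$, which is false.

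Separate $(z_0,n,r_0)$ strictly from $L$ by an inequality $[z',w]-\eta s-\beta r\le\gamma$ valid on $L$. Necessarily $\eta,\beta\ge0$. For a fixed $w_0\in G(S)$, the inequality $[w_0,w]-s-r\le c(w_0)$ also holds on $L$. Adding a small multiple of it and normalizing, we obtain $z_n$, $\eta_n>0$ and $\gamma_n$ such that
$$[z_n,w]-\eta_n\|w\|^4-c(w)\le\gamma_n\quad\forall w\in G(S),\tag{6}$$
$$\kappa_n:=[z_n,z_0]-n\eta_n-r_0-\gamma_n>0.\tag{7}$$

Write $X\times\mathbb R^3=(X\times\mathbb R)\times\mathbb R^2$, and choose $\theta_n$ with $c(z_n)+\eta_n\theta_n=\gamma_n-1$. Apply Lemma 2 on $X\times\mathbb R$ to the sequence that alternates between

- $(z_n;\eta_n,\theta_n)$, with $\alpha=1$ and $\beta=\kappa_n/n$, and
- $(z_0;0,0)$, with $\alpha=r_0-c(z_0)+1/n>0$ and $\beta=1/n$.

This gives a monotone set of points
$$p_n=(z_n;\eta_n,\theta_n;t_n,\tau_n),\qquad p_n'=(z_0;0,0;t_n',\tau_n'),$$
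with $c(p_n)=\gamma_n$ and $c(p_n')=r_0+1/n$.

Add to it the points $\hat w=(w;0,-\|w\|^4;0,0)$ for $w\in G(S)$. The set stays monotone. Indeed, $c(p_n-\hat w)\ge0$ by (6), $c(p_n'-\hat w)\ge0$ because $\varphi_S(z_0)\le r_0$, and $c(\hat w-\hat w')=c(w-w')\ge0$. Let $T$ be a maximal monotone extension. Then $T_A$ extends $S$, so $T_A=S$.

Testing $\varphi_T$ with $p_n'$ and letting $n\to\infty$ gives $P(w)\ge[w,z_0]-r_0$ for all $w\in X\times X^*$. Hence $P^\circ(z_0)\le r_0$.

On the other hand, let $p=(z_0;0,\theta;0,\tau)$ be any lift of $z_0$, and take $n>\max\{|\theta|,\|\tau\|\}$. Testing with $p_n$ and using (7), we find
$$\varphi_T(p)\ge[z_0,z_n]+\theta\eta_n+\langle\tau,t_n\rangle-\gamma_n\ge r_0+\kappa_n-\|\tau\|\kappa_n/n>r_0.$$
So $(CQ_0)$ fails. By Theorem 1, every $(CQ_h)$ fails. □

*Remark 4.* Case $(i)$ covers the normal cone operator of a closed convex cone $K$. Its Fitzpatrick function is the indicator of the product of $K$ and its polar, and $(x,x^*)=\frac12(2x,0)+\frac12(0,2x^*)$. Case $(ii)$ covers $S=\partial\delta_{[-1,1]}$, since $((-1,1),1)\in\operatorname{epi}(\varphi_S)\setminus C_S$. This operator has only one representative function, so the hypothesis of Corollary 2 is not necessary.

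## 5 Conclusions

In reflexive Banach spaces the family of closedness conditions $(CQ_h)$ has a weakest member, namely $(CQ_0)$, and the representative function realizing it must in general depend on $A$. For sums it improves strictly on the conditions built from pairs of representative functions, and for subdifferentials it contains the two incomparable conditions of [7]. In finite dimensions, Corollary 1 describes when every representative function works, and Theorem 6 describes the operators $S$ for which $T_A=S$ forces one to work. In infinite dimensions we have only the partial descriptions given by Theorem 4, Corollary 2 and Theorem 6$(i)$.
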